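\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\proof}{\noindent{\bf Proof.}\quad}
\newcommand{\qed}{\hfill\hbox{\rule[-2pt]{3pt}{6pt}}\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\wa}{\mathbf{a}}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Critical Sample Size for Inference on Population Eigenvalues from the Eigenvalues of a Wishart Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many normal observations are needed to tell, from the sample eigenvalues, how many of the population eigenvalues $\lambda_1,\ldots,\lambda_p$ exceed a cut-off $\theta$. Up to a factor $1+o(1)$ as the sample size $n$ grows, the answer is
$\kappa(\theta)=\sum_i\lambda_i^2/(\lambda_i-\theta)^2$.
The dimension and the spectrum are arbitrary, except that $\theta$ keeps a fixed relative distance from the spectrum. Above this sample size a single rule, whose error probability is controlled for all covariance matrices, finds the number with probability tending to one. Below it no such rule does, because an eigenvalue can be moved to $\theta$ while the distributions of the sample eigenvalues remain contiguous. Under the same separation we find the critical sample size for testing $\lambda_m\ge\theta$, when the number of eigenvalues above $\theta$ falls short of $m$ by a bounded amount. With no condition on the spectrum, we show that the best upper confidence bound for $\lambda_1$ based on the sample eigenvalues is, to first order, the largest root of $\kappa(x)=n$.
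\end{abstract}

\section{Introduction}

Let $S$ have the Wishart distribution $W_p(n,\Sigma)$, with $p>n$ allowed, and let $\lambda_1\ge\cdots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$. Sheena and Takemura (2007) obtained tests and confidence bounds for these eigenvalues by letting the $m$ largest become infinitely larger than the others. They also suggested that inference on an eigenvalue gets easier as it moves away from the rest. Here we ask how much dispersion is really needed. We show that it is measured by
\begin{equation}
\kappa(x)=\sum_{i=1}^p\frac{\lambda_i^2}{(\lambda_i-x)^2},\qquad x>0,
\end{equation}
with $\kappa=\infty$ at the eigenvalues. When two blocks move infinitely far from $x$ on opposite sides, $\kappa(x)$ tends to the size $m$ of the upper block. Thus $n-\kappa(x)$ extends the degrees of freedom $n-m$ of their theory to an arbitrary spectrum.

Our limits are taken as $n\to\infty$, and $p$ and $\Sigma$ may depend on $n$ in any way. All procedures are functions of the sample eigenvalues. This is no loss when the population eigenvectors are unknown. Indeed, averaging a test over the orthogonal group keeps its level and does not lower its minimum power over the eigenvectors.

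The first problem is the one-sided test of
\begin{equation}\label{H0}
H_0^{(m)}:\lambda_m\ge\theta .
\end{equation}
We consider alternatives whose spectrum keeps a fixed relative distance from $\theta$, and whose number of eigenvalues above $\theta$ falls short of $m$ by a bounded amount. The critical sample size at such an alternative is $\inf\{\kappa(x):\lambda_m<x\le\theta\}$. A single test attains it at all of them, and a test designed for one particular spectrum cannot do better.

The second problem is to bound $\lambda_1$ from above. We give an explicit confidence bound, valid for all $n$, $p$ and $\Sigma$, which asymptotically does not exceed the largest root of $\kappa(x)=n$. At no sequence of covariance matrices can a valid bound stay a fixed factor below that root with probability tending to one.

The third problem is to count the eigenvalues above a cut-off $\theta$. If $\theta$ keeps a fixed relative distance from the spectrum, the critical sample size is $\kappa(\theta)$, however large the count is.

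The condition $\kappa(x)<n$ is familiar in random matrix theory. It describes the gaps of the limiting sample spectrum (Silverstein and Choi (1995)) and the phase transition for spikes (Baik, Ben Arous and P\'ech\'e (2005), Bai and Yao (2012)). For $p$ proportional to $n$ and bounded $\Sigma$, Bai and Silverstein (1999) proved that such a gap divides the sample and population eigenvalues into groups of the same sizes. D\"ornemann and Lopes (2025) studied inference on the leading eigenvalues when the transition point is unknown. These results describe the sample spectrum, but do not bound what an arbitrary test can extract from it.

A bound of that kind was obtained by Onatski, Moreira and Hallin (2013), who proved contiguity below the transition for a spike added to $\Sigma=I_p$. For a general spectrum, Dobriban (2017) found that linear spectral statistics can have high power below the transition, and left open whether that power stays below one. Our main result, Theorem \ref{hide}, gives contiguity for normal data when boundedly many eigenvalues are moved out of the adjacent part of an arbitrary spectrum. They may be moved into an interior gap, where the eigenvalues on both sides help to hide them. The likelihood ratio is then a ratio of spherical integrals of full rank. We avoid it by an exact identity for the score.

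Section \ref{sec:basic} proves two basic theorems, one for each side of the threshold. Section \ref{sec:inference} applies them to the three problems.

\section{Sample Eigenvalues on the Two Sides of the Threshold}
\label{sec:basic}

Write $S=XX'$, where $X$ is a $p\times n$ normal data matrix. The nonzero eigenvalues of $S$ are those of
$$
A=X'X=\sum_{a=1}^p\lambda_ag_ag_a',
$$
where $g_1,\ldots,g_p$ are independent $N_n(0,I_n)$ vectors. Let $l_1\ge\cdots\ge l_n$ be the eigenvalues of $A$. Put $l_0=\lambda_0=\infty$, and $\lambda_i=0$ for $i>p$. Define
$$
\mu_a(x)=\frac{\lambda_a}{x-\lambda_a},\qquad
\psi(x)=x\Bigl(n+\sum_a\mu_a(x)\Bigr),\qquad
N(x)=\#\{a:\lambda_a>x\}.
$$
Then $\kappa=\sum_a\mu_a^2$ and $\psi'=n-\kappa$. For $0<\eta<1$ we call $x$ {\em $\eta$-separated} if $|\lambda_a-x|\ge\eta x$ for all $a$. In that case $|\mu_a(x)|\le2/\eta$.

The letters $c,C$ denote positive constants which depend only on fixed parameters such as $\eta$, and never on $n$, $p$ or $\Sigma$. In the proofs of asymptotic bounds we assume that $n$ is large.

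\subsection{Open Gaps}

For $0\le k<n$, call the interval $(l_{k+1},l_k)$ {\em gap $k$}. If it is nonempty, it contains exactly one solution $t=t_k(x)$ of
$$
s(t):=\sum_{i=1}^n\frac1{t-l_i}=\frac1x .
$$
Implicit differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{lip}
0<t_k'(x)\le n .
\end{equation}
We say that gap $k$ is {\em $\delta$-open at $x$} if $|t_k(x)-l_i|\ge\delta nx$ for all $i$. This is an observable event, and it is impossible for $\delta>1$.

\begin{theorem}\label{open}
{\rm (a)} For each $\delta>0$ there is $C$ such that, for all $n,p,\Sigma$ and $x$, the following holds with probability at least $1-Cn^{-1/5}$: every $k$ for which gap $k$ is $\delta$-open at $x$ satisfies $\lambda_k>x>\lambda_{k+1}$.

{\rm (b)} For each $\eps,\eta\in(0,1)$ there are $\delta,C>0$ with the following property. If $x$ is $\eta$-separated and $\kappa(x)\le(1-\eps)n$, then gap $N(x)$ is $\delta$-open at $x$ with probability at least $1-Cn^{-1/5}$.
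\end{theorem}

Part (b) is a form of the exact separation theorem of Bai and Silverstein (1999), free of conditions on $p$ and $\|\Sigma\|$. Part (a) is the converse needed for inference. By scaling we take $x=1$ and write $\mu_a=\mu_a(1)$.

We use three lemmas. In the first we add the terms of $A$ one at a time while moving a barrier. This idea comes from Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). Our barrier may lie inside the spectrum.

\begin{lem}\label{forward}
Suppose that $1$ is $\eta$-separated and $\kappa(1)\le(1-\eps)n$. With probability at least $1-Cn^{-1/5}$, the interval $[\psi(1)-cn,\psi(1)+cn]$ lies in gap $N(1)$ and $|s(\psi(1))-1|\le n^{-2/5}$.
\end{lem}

\proof
Put $A_a=\sum_{b\le a}\lambda_bg_bg_b'$, $z_a=n+\sum_{b\le a}\mu_b$ and $\kappa_a=\sum_{b\le a}\mu_b^2$. Let $R_a=(z_a-A_a)^{-1}$ and $s_j(a)=\tr R_a^j$, so that $s_j(0)=n^{1-j}$. Call a state good if
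\begin{equation}\label{good}
|s_1-1|\le n^{-2/5},\qquad s_2\le\frac2{\eps n},\qquad s_4\le n^{-12/5}.
\end{equation}
With $u_j=\tr|R|^j$, a good state satisfies
\begin{equation}\label{goodcons}
\|R\|\le n^{-3/5},\qquad u_3\le(s_2s_4)^{1/2}\le Cn^{-17/10},\qquad s_4\ge s_1^4n^{-3}\ge cn^{-3}.
\end{equation}

Consider step $a$ from a good state $R=R_{a-1}$, and omit the index $a$. Put $\tilde R=R(I+\mu R)^{-1}$, $Q_j=g'\tilde R^jg$ and $y=Q_1-1$. Since $1-\lambda Q_1=(1-\lambda)(1-\mu y)$, we have
\begin{equation}\label{update}
R_a=\tilde R+\beta\tilde Rgg'\tilde R,\qquad \beta=\frac{\mu}{1-\mu y}.
\end{equation}
Call the step regular if $|\mu y|\le1/2$. Moving the barrier by $\mu$ crosses no eigenvalue, because $|\mu|\,\|R\|<1$. Adding $\lambda gg'$ then raises the number of eigenvalues above the barrier by one if $1-\lambda Q_1<0$, and leaves it unchanged if $1-\lambda Q_1>0$. In a regular step the former happens exactly when $\lambda>1$.

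In an irregular step, redefine $R_a$ by using $\beta=\mu$ in (\ref{update}). Stop the process after the first irregular step or at the first state that is not good. In every step taken, $|\beta|\le2|\mu|$ and $|\beta-\mu|\le2\mu^2|y|$. Expansion of (\ref{update}) gives, for $j=1,2,4$,
\begin{align*}
s_j(a)-s_j(a-1)&=j\mu\,(Q_{j+1}-\tr\tilde R^{j+1})+{\cal E}_j,\\
{\cal E}_j&=O(\mu^2u_{j+2})+j(\beta-\mu)Q_{j+1}+{\cal P}_j,
\end{align*}
where ${\cal P}_1=0$, ${\cal P}_2=\beta^2Q_2^2$ and
$$
{\cal P}_4=\beta^2(4Q_2Q_4+2Q_3^2)+4\beta^3Q_2^2Q_3+\beta^4Q_2^4 .
$$
Conditionally on the past, and in the moment norm of any fixed order, $Q_j$ is $O(u_j)$, $Q_j-\tr\tilde R^j$ is $O(u_{2j}^{1/2})$, and $y$ is $O(|s_1-1|+n^{-1/2})$. By (\ref{good}), (\ref{goodcons}) and H\"older's inequality, the conditional $L^{10}$ norms satisfy
\begin{gather*}
\|{\cal E}_1\|_{10}\le C\mu^2n^{-1}(|s_1-1|+n^{-1/2}),\\
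\|{\cal E}_2-\mu^2s_2^2\|_{10}\le C\mu^2n^{-21/10},\qquad
\|{\cal E}_4\|_{10}\le C\mu^2s_4/n .
\end{gather*}
The terms $j\mu(Q_{j+1}-\tr\tilde R^{j+1})$ are martingale differences. Their norms are $O(|\mu|n^{-6/5})$ for $j=1$ and $O(|\mu|n^{-9/5})$ for $j=2$. Using $\sum\mu_a^2\le n$, we bound the probability of each reason for stopping.

\begin{enumerate}
\item By Burkholder's and Gronwall's inequalities, $\max_a|s_1(a)-1|$ has $L^{10}$ norm $O(n^{-1/2})$. The first condition in (\ref{good}) therefore fails with probability $O(1/n)$.

\item The maximum of $|s_2(a)-n^{-1}-\sum_{b\le a}\mu_b^2s_2(b-1)^2|$ has $L^{10}$ norm $O(n^{-11/10})$. So it is at most $\eps/(4n)$, except with probability $O(1/n)$. The numbers $f_a=\{n/(1+\eps/4)-\kappa_a\}^{-1}$ satisfy $f_a-f_{a-1}\ge\mu_a^2f_{a-1}^2$. Induction then gives $s_2(a)\le f_a<2/(\eps n)$.

\item For a suitable $C$, $s_4(a)e^{-C\kappa_a/n}$ is a nonnegative supermartingale starting at $n^{-3}$. The third condition therefore fails with probability $O(n^{-3/5})$.

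\item By Markov's inequality for $y^{10}$, an irregular step occurs with probability at most $C\sum\mu_a^2n^{-4}$.
\end{enumerate}

Since $z_p=\psi(1)$, the following holds except with probability $O(n^{-3/5})$. The point $\psi(1)$ lies in gap $N(1)$, at distance at least $n^{3/5}$ from its ends, and $|s(\psi(1))-1|\le n^{-2/5}$.

For $|x-1|\le c$ the hypotheses hold at $x$ with $\eps/2$ and $\eta/2$, and $\eps n/2\le\psi'(x)\le n$. Apply the result, rescaled, on a grid of such $x$ with mesh $n^{-2/5}/2$. A union bound finishes the proof.
\qed

\begin{lem}\label{near}
For each $\delta\in(0,1]$ there is $\eta>0$ such that, if $1$ is not $\eta$-separated, the probability that some gap is $\delta$-open at $1$ is at most $C/n$.
\end{lem}

\proof
Write $A=B+\lambda gg'$, where $|\lambda-1|<\eta\le\delta/2$ and $g$ is independent of $B$. The resolvents $R_A=(t-A)^{-1}$ and $R_B=(t-B)^{-1}$ satisfy
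$$
(1+\lambda g'R_Ag)(1-\lambda g'R_Bg)=1,\qquad
\tr R_A-\tr R_B=\frac{\lambda g'R_B^2g}{1-\lambda g'R_Bg}.
$$
Suppose that $|g|^2\le2n$ and that gap $k$ is $\delta$-open at $1$. For $|t-t_k(1)|\le\eta n$ we have $\|R_A\|\le2/(\delta n)$. Hence
$$
|1-\lambda g'R_Bg|\ge\delta/9,\qquad |\tr R_A-1|\le4\eta/\delta^2 .
$$
Let ${\cal T}$ be the set of points at distance at least $\eta n/2$ from the spectrum of $B$. By interlacing, $B$ has at most one eigenvalue in gap $k$. So the values of $t$ above include a subset of ${\cal T}$ of length at least $\eta n$. On this subset $|\tr R_A-\tr R_B|\le C/n$, and therefore $|g'R_Bg-\tr R_B|\ge c$ if $\eta$ is small enough. On the other hand,
$$
E\Bigl[\int_{\cal T}(g'R_Bg-\tr R_B)^2dt\Bigm|B\Bigr]=2\int_{\cal T}\tr R_B^2\,dt\le\frac8\eta .
$$
The lemma follows from Markov's inequality and $P(|g|^2>2n)\le2/n$.
\qed

\begin{lem}\label{locate}
Suppose that $1$ is $\eta$-separated, and fix $\delta,\zeta\in(0,1]$. With probability at least $1-Cn^{-1/2}$, if any gap $k$ is $\delta$-open at $1$, then
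$$
\kappa(1)\le(1-\delta^2/64)\,n\quad\mbox{and}\quad|t_k(1)-\psi(1)|\le\zeta n .
$$
\end{lem}

\proof
For a fixed real $t$ put $R=(t-A)^{-1}$, $s=\tr R$, $m_a=\lambda_a/(1-\lambda_as)$ and $L=n+\kappa(1)$. Define $y$ by
$$
Ly=s\{t-\psi(1/s)\}=ts-n-s\sum_am_a=\sum_a(\lambda_ag_a'Rg_a-sm_a).
$$
Let $\chi=\chi_1(s)\chi_2(n^3\tr R^4)$, with smooth cut-off functions taking values in $[0,1]$. We take $\chi_1=1$ for $|s-1|\le\eta/8$ and $\chi_1=0$ for $|s-1|\ge\eta/4$. We take $\chi_2=1$ on $[0,16\delta^{-4}]$ and $\chi_2=0$ beyond $17\delta^{-4}$. On the support $\Omega$ of $\chi$,
$$
|m_a|\le2|\mu_a|,\qquad \tr R^4\le Cn^{-3},\qquad \tr R^2\le C/n .
$$

Put $F=\chi y/(1+y^2)$ and $G_a=Fm_a$. Gaussian integration by parts in $g_a$ gives
\begin{equation}\label{ibp}
E[F(\lambda_ag_a'Rg_a-sm_a)]=\lambda_aE[G_a\,g_a'R^2g_a+2g_a'(\nabla G_a)Rg_a],
\end{equation}
where $\nabla$ is the gradient with respect to $A$. We have $\nabla s=R^2$, $\nabla\tr R^4=4R^5$, $\nabla m_a=m_a^2R^2$ and
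$$
\nabla y=L^{-1}\Bigl\{(Ly+n)/s-s\sum_am_a^2\Bigr\}R^2=O(1+|y|)\,R^2 .
$$
On $\Omega$ both $|R|^3$ and $n^3R^6$ are bounded by $CR^2$ in the order of symmetric matrices. Summing (\ref{ibp}) over $a$, we obtain
\begin{equation}\label{ibp2}
L\,E\Bigl[\frac{\chi y^2}{1+y^2}\Bigr]\le
C\,E\Bigl[\frac{1_\Omega}{1+|y|}\sum_a\lambda_a|\mu_a|\,g_a'R^2g_a\Bigr].
\end{equation}

Let $A_-$, $B_-$ and $\bar t$ be the sums of $\lambda_ag_ag_a'$, $\mu_a^2g_ag_a'$ and $\lambda_a$ over the indices with $\lambda_a<1$. The sum in (\ref{ibp2}) is at most $\tr R^2B_-+C\tr R^2(A-A_-)$. On $\Omega$ we have $m_a-\lambda_a=O(\mu_a^2)$ if $\lambda_a<1$, and $m_a=O(\mu_a^2)$ if $\lambda_a>1$. Hence $|t-\bar t|\le C(1+|y|)L$. Writing $A-A_-=(A-t)+(t-\bar t)+(\bar t-A_-)$, we bound the sum by
$$
C(1+|y|)L/n+Cn^{-3/2}V,\qquad V=\|A_--EA_-\|_F+\|B_--EB_-\|_F .
$$
Here $V$ does not depend on $t$, and $EV\le Cn\sqrt{\kappa(1)}$.

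The set $\{t:s(t)\ge1/2\}$ has length $2n$. This is Boole's identity, obtained by summing the roots of $s(t)=1/2$. Integration of (\ref{ibp2}) over $t$ therefore gives $E\int\chi y^2(1+y^2)^{-1}dt\le C$. We work on the event that this integral is at most $\sqrt n$.

Suppose that gap $k$ is $\delta$-open at $1$, and let $J=[t_k(1)-c_1n,\,t_k(1)+c_1n]$. If the constant $c_1$ is small enough, then on $J$
$$
\chi=1,\qquad \frac1n\le\frac{\tr R^2}{s^2}\le\frac{16}{\delta^2n},\qquad
\kappa(1/s)\ge\Bigl(1-\frac{\delta^2}{64}\Bigr)\kappa(1).
$$
The function $\Theta(t)=t-\psi(1/s(t))=Ly/s$ has derivative
$$
\Theta'=1-\{n-\kappa(1/s)\}\,s^{-2}\tr R^2 .
$$
Thus $|\Theta'|\le CL/n$ on $J$, and the bound on the integral forces $\sup_J|\Theta|=o(L)$, uniformly in $p$ and $\Sigma$.

If $\kappa(1)>(1-\delta^2/64)n$, then $\Theta'\ge1/2$ on $J$. Also $\Theta'\ge\kappa(1/s)/n$ wherever $\kappa(1/s)\ge n$. Together these give $\Theta'\ge cL/n$ on $J$, a contradiction. Hence $\kappa(1)\le(1-\delta^2/64)n$, so that $L\le2n$ and $t_k(1)-\psi(1)=\Theta(t_k(1))=o(n)$.
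\qed

\noindent{\bf Proof of Theorem \ref{open}.}\quad
Part (b) follows from Lemma \ref{forward}, since (\ref{lip}) gives $|t_{N(1)}(1)-\psi(1)|\le2n^{3/5}$.

For (a), take $\eta$ from Lemma \ref{near}. By that lemma we may assume that $1$ is $\eta$-separated. If $\kappa(1)>(1-\delta^2/64)n$, Lemma \ref{locate} shows that no gap is $\delta$-open, with the required probability. Otherwise apply Lemma \ref{forward} with $\eps=\delta^2/64$, and Lemma \ref{locate} with $\zeta$ equal to the constant $c$ of Lemma \ref{forward}. For every $\delta$-open gap $k$ the point $t_k(1)$ then lies in gap $N(1)$, so $k=N(1)$.
\qed

\subsection{Hidden Eigenvalues}

Let $\Phi$ be the standard normal distribution function, and put
$$
\Delta(r)=\frac{\pi\sqrt{2r}}{1-r},\qquad 0<r<1 .
$$

\begin{theorem}\label{hide}
Fix $r,\eta\in(0,1)$ and an integer $q$. For each $n$, let $p$, $\Sigma$ and an $\eta$-separated $\theta$ be given. Select at most $q$ eigenvalues, the nearest to $\theta$ on one side of it. Let $[x_-,x_+]$ be the smallest interval containing them and $\theta$, and suppose that
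$$
\kappa(x)\ge n/r\qquad\mbox{for all }x\in[x_-,x_+].
$$
Let $\tilde\Sigma$ be obtained by replacing the selected eigenvalues by $\theta$. If $\phi_n\in[0,1]$ are functions of the sample eigenvalues with $E_\Sigma\phi_n\to\alpha$ and $E_{\tilde\Sigma}\phi_n\to\tilde\alpha$, then
$$
\alpha\le\Phi\bigl(\Phi^{-1}(\tilde\alpha)+q\Delta(r)\bigr),
$$
and the same holds with $\alpha$ and $\tilde\alpha$ interchanged. In particular, the two distributions of the sample eigenvalues are mutually contiguous.
\end{theorem}

Put $W_a=g_ag_a'-I_n$. In the full data the score for $\log\lambda_j$ is $\frac12\tr W_j$, with variance $n/2$. We shall replace it by a much smaller variable that has the same conditional expectation given $A$.

A {\em word} is a sequence $\wa=(a_1,\ldots,a_k)$ of distinct indices, and we write $W_\wa=W_{a_1}\cdots W_{a_k}$. The traces of these products are sums over cycles. Such sums are a standard tool for likelihood ratios in spiked models; see Banerjee and Ma (2022).

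\begin{lem}\label{cycle}
Let $T=\sum_\wa b(\wa)\tr W_\wa$, a sum over words of length $k$.

{\rm (a)} $ET=0$, sums of different lengths are uncorrelated, and
$$
ET^2\le2k\,n(n+2)\cdots(n+2k-2)\sum_\wa b(\wa)^2 .
$$

{\rm (b)} Let $k$ be fixed, and suppose that
$$
n^k\sum_\wa b(\wa)^2=O(1),\qquad n^k\max_{i,a}\sum_{\wa:\,a_i=a}b(\wa)^2\to0 .
$$
Then every limit distribution of $T$ is centered normal. This holds jointly for finitely many such sums of different lengths.
\end{lem}

\proof
(a) The $W_a$ are independent and centered, so two words are uncorrelated unless one is a rearrangement of the other. Also $E(W_a)_{ij}(W_a)_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$.

The $k$ factors have $2k$ index positions, on which the trace defines a perfect matching $M$. Let $h$ range over the $2^kk!$ permutations of these positions that rearrange and transpose the factors. The term of $ET^2$ belonging to $h$ is at most $n^{\nu(M,hM)}\sum b(\wa)^2$, where $\nu$ counts the loops in the union of two matchings.

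A permutation $h$ fixing $M$ is determined by the image of one position. So each matching occurs as $hM$ at most $2k$ times. Finally, Wick's formula gives $\sum_{M'}n^{\nu(M,M')}=E|g_1|^{2k}=n(n+2)\cdots(n+2k-2)$.

(b) We use the theorems of Nualart and Peccati (2005) and Peccati and Tudor (2005). They state that multiple Wiener integrals of fixed distinct orders, with convergent variances, are jointly asymptotically normal if all nontrivial contractions of each symmetric kernel with itself tend to zero.

The variable $T$ is such an integral of order $2k$. Before symmetrization its kernel $f$ takes the value $b(\wa)$ at
$$
\bigl((a_1,i_1),(a_1,i_2),(a_2,i_2),(a_2,i_3),\ldots,(a_k,i_k),(a_k,i_1)\bigr)
$$
and vanishes elsewhere. Thus $\|f\|^2=n^k\sum b(\wa)^2=O(1)$.

Split the $2k$ arguments into two nonempty groups and regard $f$ as a matrix. Some two cyclically consecutive arguments fall into different groups, and they share an index. The matrix is block diagonal with respect to that index. By assumption the Frobenius norms of its blocks tend to zero uniformly, so its operator norm tends to zero. The same is true of the symmetrized kernel, by averaging. The norm of a contraction is at most this operator norm times $\|f\|$.
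\qed

The next identity is the key step.

\begin{lem}\label{score}
Let $\lambda_j=x$, and let $H$ be a set of indices with $\lambda_a\ne x$. Let $K\ge1$ be an integer, and let $d_a$, $a\in H$, be such that the numbers $\omega_a=d_a\mu_a(x)$ lie in $[0,1/K)$ and sum to one. For words in $H$ of length $k\le K$ put
$$
w(\wa)=\prod_{i=1}^k\frac{d_{a_i}}{1-\omega_{a_1}-\cdots-\omega_{a_{i-1}}},
$$
$$
T_k=\sum_{|\wa|=k}w(\wa)\{1+\mu_{a_k}(x)\}\tr W_\wa,\qquad
T_*=\sum_{|\wa|=K}w(\wa)\tr(W_\wa W_j).
$$
Then $E[\tr W_j\mid A]=E[T_1+\cdots+T_K+T_*\mid A]$.
\end{lem}

\proof
For a small symmetric matrix $Z$, tilt the distribution by $\exp(\tr ZA)$. The $g_a$ remain independent, and $W_a$ now has mean $C_a=2\lambda_aZ(I-2\lambda_aZ)^{-1}$. Partial fractions give
$$
\mu_a(x)\,C_j=\{1+\mu_a(x)\}C_a+C_aC_j .
$$
Let $J\subset H$ have fewer than $K$ elements. Multiplying by $d_a$ and summing over $H\setminus J$, we get
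$$
C_j=\sum_{a\in H\setminus J}\frac{d_a}{1-\sum_{b\in J}\omega_b}\bigl[\{1+\mu_a(x)\}C_a+C_aC_j\bigr].
$$
Apply this formula $K$ times, each time to the last factor $C_j$, with $J$ the set of indices already used. On taking traces we find that $\tr W_j$ and $T_1+\cdots+T_K+T_*$ have the same tilted mean. The two signed measures which they induce on the values of $A$ thus have the same Laplace transform near $Z=0$. Hence these measures coincide.
\qed

\noindent{\bf Proof of Theorem \ref{hide}.}\quad
Let $H$ be the set of indices not selected, and put $\kappa_H=\sum_{a\in H}\mu_a^2$. Let $\lambda_*$ be the end of $[x_-,x_+]$ other than $\theta$. Each $\lambda_a$ with $a\in H$ lies either beyond $\theta$, or at or beyond $\lambda_*$. On the interval we have, respectively,
\begin{equation}\label{mubound}
|\mu_a(x)|\le2/\eta\qquad\mbox{or}\qquad|\mu_a(x)|\le|x/\lambda_*-1|^{-1}.
\end{equation}

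{\em Step 1: the minimum of $\kappa_H$.}
At points whose relative distance from all selected eigenvalues is at least $n^{-1/4}$, we have $\kappa_H\ge n/r-q\sqrt n$. Any other point can be moved to such a point, in the direction of $\theta$, by a relative amount $O(n^{-1/4})$. This decreases the terms of the second kind in (\ref{mubound}), and multiplies those of the first kind by $1+o(1)$. Hence $\kappa_H\ge(1-o(1))n/r$ on the whole interval. As $\Delta$ is continuous, we may increase $r$ slightly and assume $\kappa_H\ge n/r$.

Let $x_0$ minimize $\kappa_H$ on the interval, and put $\kappa_0=\kappa_H(x_0)$. We claim that
\begin{equation}\label{deloc}
\max_{a\in H}|\mu_a(x_0)|\le C\kappa_0^{1/3}.
\end{equation}
This is clear if $x_0=\theta$. Otherwise the derivative of $\kappa_H$ at $x_0$ in the direction of $\theta$ is nonnegative. Now $x\kappa_H'=-2\sum\mu_a^2(1+\mu_a)$. So the sum of $\mu_a^2|1+\mu_a|$ over the terms of the second kind is at most that over the first kind, which is at most $C\kappa_0$. This proves (\ref{deloc}).

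{\em Step 2: the weights.}
The point $x_0$ divides the interval into at most two segments. On the segment from $x_0$ to an end $x_1$, write $x=x_0+v(x_1-x_0)$ with $0<v<1$. Put
$$
\sigma_a=\frac{\mu_a(x_0)^2}{\kappa_0},\qquad
\tau_a=\frac{x_1-x_0}{\lambda_a-x_0}\le1,\qquad
Y_a=\frac{\mu_a(x)}{\mu_a(x_0)}=\frac1{1-v\tau_a}.
$$
Minimality of $x_0$ gives $\sum\sigma_a\tau_a\ge0$. Since $Y_a\ge1+v\tau_a$, it follows that $D:=\sum\sigma_aY_a\ge1$. Since $0<Y_a\le1/(1-v)$,
$$
\sum\sigma_a(Y_a-1)^2\le\frac D{1-v}-2D+1\le\frac{Dv}{1-v}.
$$
Define
$$
d_a=\frac{\mu_a(x_0)}{\kappa_0D},\qquad
e_a=d_a\{1+\mu_a(x)\}\frac{d\log x}{dv}=-\frac{d_a(Y_a-1)}v .
$$
The numbers $\omega_a=d_a\mu_a(x)=\sigma_aY_a/D$ are positive and sum to one. Moreover,
\begin{equation}\label{de}
\begin{gathered}
n\sum d_a^2\le\frac r{D^2},\qquad n\sum e_a^2\le\frac r{v(1-v)},\\
|d_a|\le Cn^{-2/3},\qquad |e_a|\le\frac{|d_a|}{v(1-v)} .
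\end{gathered}
\end{equation}

{\em Step 3: two negligible parts of the path.}
Move the selected eigenvalues to $\theta$ one at a time. Let $h$ be the expectation of $\phi_n$ when the moving eigenvalue $\lambda_j$ equals $x$. Then
\begin{equation}\label{deriv}
\frac{dh}{d\log x}=\frac12E[\phi_n\tr W_j].
\end{equation}
This is $O(\sqrt n)$, so $h$ changes by $o(1)$ on $|x/\lambda_*-1|\le n^{-7/12}$. We discard that part. On the rest, (\ref{mubound}) and (\ref{de}) give $\omega_a\le Cn^{-1/12}$.

Since $x_+/x_-$ may be very large, we also arrange that, on the part retained,
\begin{equation}\label{loglength}
\int\frac{dx}{xD}=O(\log n).
\end{equation}
This is immediate if $x_-\ge x_+/(2n)$, so assume the contrary.

Suppose first that at most $n$ indices in $H$ have $\lambda_a\ge x_+$. At $z=x_+/n$ they contribute at most $n+O(1)$ to $\kappa_H(z)$. The other indices therefore contribute at least $c\kappa_H(z)\ge c\kappa_0$. For these, $\mu_a(x)\ge\lambda_a/x\ge\mu_a(z)z/(2x)$ throughout the interval. Hence
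$$
D=\kappa_0^{-1}\sum_{a\in H}\mu_a(x_0)\mu_a(x)\ge\frac{cx_+}{n^2x}.
$$
Together with $D\ge1$, this gives (\ref{loglength}).

Suppose next that $n'\ge n+1$ indices in $H$ have $\lambda_a\ge x_+$, and let $\Lambda_+$ be the diagonal matrix of these eigenvalues. Their contribution $B$ to $A$ has density
$$
f(B)\propto(\det B)^{(n'-n-1)/2}\int\exp\bigl(-\tfrac12\tr\Lambda_+^{-1}OBO'\bigr)\,dO,
$$
the integral being over $n'\times n$ matrices with orthonormal columns. Thus $f(B+xgg')\ge f(B)\exp\{-x|g|^2/(2x_+)\}$. Adding $xg_jg_j'$ therefore changes the distribution of $B$ by at most $nx/(2x_+)$ in total variation. So $h$ changes by at most $1/n$ on $x\le x_+/n^2$. We discard that part too, and (\ref{loglength}) follows from $D\ge1$.

{\em Step 4: the score.}
Apply Lemma \ref{score} with $K=\lceil\log^2n\rceil$. Uniformly in $k\le K$, we have $w(\wa)=(1+o(1))\prod d_{a_i}$ and $n(n+2)\cdots(n+2k)=(1+o(1))n^{k+1}$. Lemma \ref{cycle}(a) and (\ref{de}) give $ET_*^2\le CKnr^KD^{-2}$. By (\ref{loglength}), the term $T_*$ contributes $o(1)$ to the integral of the absolute value of (\ref{deriv}).

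The remaining part of $dh/dv$ is $E[\phi_n{\cal S}]$, where ${\cal S}=\frac12(T_1+\cdots+T_K)\,d\log x/dv$. In the same way,
$$
E{\cal S}^2\le(1+o(1))\sum_{k\ge1}\frac{kr^k}{2v(1-v)}=(1+o(1))\rho(v)^2,
$$
where
$$
\rho(v)=\frac{\sqrt r}{(1-r)\sqrt{2v(1-v)}},\qquad \int_0^1\rho(v)\,dv=\frac{\Delta(r)}2 .
$$
For fixed $v$, Lemma \ref{cycle}(b) applies to each summand by (\ref{de}), and the tail of the series is uniformly small. So every limit distribution of ${\cal S}$ is centered normal, with variance at most $\rho(v)^2$. If $\xi$ is standard normal, it follows that, uniformly in $b\in\mathbb R$,
$$
\pm E[\phi_n{\cal S}]\le E(\pm{\cal S}-b)_++bh\le E(\rho(v)\xi-b)_++bh+o(1).
$$
The infimum over $b$ of the first two terms on the right is $\rho(v){\cal I}(h)$, where ${\cal I}=\Phi'\circ\Phi^{-1}$. Therefore
$$
|dh/dv|\le\rho(v){\cal I}(h)+\eps_n(v),\qquad \int\eps_n(v)\,dv\to0 ,
$$
with $\eps_n\ge0$. Here we used dominated convergence and the bound $|E[\phi_n{\cal S}]|\le C\rho(v)$.

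Fix $\zeta>0$. Along each segment, the quantity $\int_{1/2}^h\{{\cal I}(u)+\zeta\}^{-1}du$ changes by at most $\Delta(r)/2+o(1)$. At most $2q$ segments are traversed in all. Letting $n\to\infty$ and then $\zeta\to0$, we get $|\int_{\tilde\alpha}^\alpha du/{\cal I}(u)|\le q\Delta(r)$. Since $1/{\cal I}$ is the derivative of $\Phi^{-1}$, the theorem follows.
\qed

\section{Inference on Population Eigenvalues}
\label{sec:inference}

We now apply the two theorems. The error level $\gamma\in(0,1)$ is fixed.

\subsection{One-sided Test for a Population Eigenvalue}

Consider the test that rejects (\ref{H0}) when some gap $k\le m-1$ is $\delta$-open at some $x\in[\delta\theta,\theta]$.

By (\ref{lip}), such a gap is $\delta/2$-open at every point of $[(1-\delta/2)x,x]$. This interval contains one of a bounded number of grid points $\theta(1-\delta/2)^i$, $i\ge0$. Under $H_0^{(m)}$ none of these points exceeds $\lambda_{k+1}$. By Theorem \ref{open}(a) the size of the test is at most $Cn^{-1/5}$, with $C$ depending only on $\delta$.

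Let $\delta_n$ be the smallest $\delta\in\{2,1,1/2,\ldots,1/n\}$ for which the size is at most $\gamma$ for all $p$, $m$ and $\theta$. The value $2$ always qualifies, and the bound just proved shows that $\delta_n\to0$. Let $\phi_n^*$ be the test with $\delta=\delta_n$. It has level $\gamma$ for every $n$.

\begin{theorem}\label{test}
Fix $\eta$ and $q$. Consider a sequence of alternatives for which $\theta$ is $\eta$-separated and $1\le m-N(\theta)\le q$, where $m\le p$. Put
$$
n^*=\inf_{\lambda_m<x\le\theta}\kappa(x).
$$

{\rm (a)} If $\liminf n/n^*>1$, the power of $\phi_n^*$ tends to one.

{\rm (b)} If $n/n^*\le r<1$, every sequence of level $\gamma$ tests based on the sample eigenvalues has limiting power at most $\Phi(\Phi^{-1}(\gamma)+q\Delta(r))<1$.
\end{theorem}

\proof
(a) Take $x_0\in(\lambda_m,\theta]$ with $\kappa(x_0)\le(1-2\eps)n$, for a fixed $\eps>0$. At most $q-1$ eigenvalues lie in $(x_0,\theta)$. Given $0<\zeta<\eta$, one of the points $x_0+(2i-1)\zeta\theta$, $1\le i\le q$, is at distance at least $\zeta\theta$ from all of them. Let $x$ be the smaller of that point and $\theta$.

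Then $x$ is $\zeta$-separated, $\zeta\theta\le x\le\theta$ and $N(x)\le m-1$. For a small fixed $\zeta$ and large $n$,
$$
\kappa(x)\le(1+2q\zeta/\eta)^2\kappa(x_0)+q/\zeta^2\le(1-\eps)n .
$$
Now use Theorem \ref{open}(b) and $\delta_n\to0$.

(b) Apply Theorem \ref{hide}, selecting $\lambda_{N(\theta)+1},\ldots,\lambda_m$. The matrix $\tilde\Sigma$ satisfies $H_0^{(m)}$.
\qed

The bound in (b) tends to $\gamma$ as $r\to0$, but we do not claim that it is the exact power envelope. The case $n/n^*\to1$ is not covered. Also, $\delta_n$ is defined through a supremum over the null hypothesis, and we have not evaluated it numerically.

For an example, let $m=1$ and $\Sigma=\lambda I_p$, with $\lambda/\theta<1$ fixed. The test of Sheena and Takemura (2007) rejects when $l_1\le\theta\chi_n^2(\gamma)$, where $\chi_n^2(\gamma)$ is the lower $\gamma$ point of $\chi^2_n$. Since $l_1\sim\lambda(\sqrt n+\sqrt p)^2$, its critical sample size is $p\lambda/(\sqrt\theta-\sqrt\lambda)^2$. This exceeds $n^*=p\lambda^2/(\theta-\lambda)^2$ by the factor $(1+\sqrt{\theta/\lambda})^2>4$.

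\subsection{Upper Confidence Bound for the Largest Eigenvalue}

Let $\theta_c$ be the unique root of $\kappa(x)=n$ in $(\lambda_1,\infty)$. Put $l_{n+1}=0$. Given the data, define $1/U$ as the lower $\gamma$ point of
\begin{equation}\label{pivot}
\sum_{i=1}^n\frac{\xi_i^2}{l_1-l_{i+1}},
\end{equation}
where the $\xi_i$ are independent standard normal variables. The bound $U$ has no tuning constant, and the next result needs no separation condition.

\begin{theorem}
{\rm (a)} For all $n$, $p$ and $\Sigma$, we have $P(\lambda_1\le U)\ge1-\gamma$. Moreover, $U$ never exceeds the bound $l_1/\chi_n^2(\gamma)$ of Sheena and Takemura (2007).

{\rm (b)} For each $\eps>0$, $P(U\le(1+\eps)\theta_c)\to1$ uniformly in $p$ and $\Sigma$.

{\rm (c)} Let $\tilde U$ be any bound based on the sample eigenvalues such that $P(\lambda_1\le\tilde U)\ge1-\gamma$ for all $\Sigma$. Then for each $\eps\in(0,1)$,
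$$
\liminf_{n\to\infty}\ \inf_{p,\Sigma}P\bigl(\tilde U\ge(1-\eps)\theta_c\bigr)>0 .
$$
\end{theorem}

\proof
(a) Write $A=B+\lambda_1g_1g_1'$, and let $\nu_1\ge\cdots\ge\nu_n$ be the eigenvalues of $B$. By the secular equation of a rank one perturbation, the conditional distribution function of $l_1$ given $B$ is
$$
F(t)=P_\xi\Bigl(\sum_i\frac{\xi_i^2}{t-\nu_i}\le\frac1{\lambda_1}\Bigr),\qquad t>\nu_1 .
$$
So $F(l_1)$ is uniform on $(0,1)$. Since $\nu_i\ge l_{i+1}$, the event $U<\lambda_1$ implies $F(l_1)\le\gamma$. The second assertion holds because (\ref{pivot}) is at least $\sum\xi_i^2/l_1$.

(b) The function $x^2\kappa(x)$ decreases on $(\lambda_1,\infty)$. So Theorem \ref{open}(b) applies at $x=(1+\eps/2)\theta_c$, with constants depending only on $\eps$. If gap $0$ is $\delta$-open at $x$, then (\ref{pivot}) is at least $\sum_{i<n}\xi_i^2/(t_0(x)-l_{i+1})$. This sum has mean at least $\{1-1/(\delta n)\}/x$ and variance at most $2/(\delta nx^2)$. Hence $U\le(1+o(1))x$.

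(c) If $\lambda_1\ge(1-\eps)\theta_c$, the probability is at least $1-\gamma$. Otherwise $\theta=(1-\eps/2)\theta_c$ is $\eps/2$-separated, and $\kappa\ge n/r$ on $[\lambda_1,\theta]$ with $r=(1-\eps/2)^2$. When $\lambda_1$ is replaced by $\theta$, the event $\tilde U\ge\theta$ has probability at least $1-\gamma$. By Theorem \ref{hide}, its limiting probability under any such sequence $\Sigma$ is at least $\Phi(\Phi^{-1}(1-\gamma)-\Delta(r))$.
\qed

\subsection{Counting the Eigenvalues above a Cut-off}

A {\em counting rule} is a function of the sample eigenvalues that either reports an integer $k$ or makes no report. A report is correct if $\lambda_k>\theta>\lambda_{k+1}$. The rule has {\em level} $\gamma$ if the probability of an incorrect report is at most $\gamma$ for every $\Sigma$.

Our rule reports $k$ when gap $k$ is the only gap that is $\delta_n'$-open at $\theta$. Here $\delta_n'$ is the smallest $\delta\in\{2,1,1/2,\ldots,1/n\}$ for which the event in Theorem \ref{open}(a) fails with probability at most $\min(\gamma,n^{-1/10})$, for all $p$, $\Sigma$ and $x$. The rule has level $\gamma$ for every $n$, and $\delta_n'\to0$ by that theorem.

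\begin{theorem}
Fix $\eta$, and consider any sequence of $p$, $\Sigma$ and $\eta$-separated $\theta$.

{\rm (a)} If $\liminf n/\kappa(\theta)>1$, the rule above reports $N(\theta)$ with probability tending to one.

{\rm (b)} If $n/\kappa(\theta)\le r<1$, every sequence of counting rules of level $\gamma$ makes a report with limiting probability at most $\Phi(\Phi^{-1}(\gamma)+\Delta(r))<1$.
\end{theorem}

\proof
(a) With probability tending to one, gap $N(\theta)$ is $\delta_n'$-open by Theorem \ref{open}(b), and no other gap is, by the choice of $\delta_n'$.

(b) The function $\kappa$ is convex between consecutive eigenvalues, increasing below $\lambda_p$ and decreasing above $\lambda_1$. So there is an eigenvalue adjacent to $\theta$ such that $\kappa\ge\kappa(\theta)$ between it and $\theta$. Replace that eigenvalue by $\theta$. Under the resulting $\tilde\Sigma$ every report is incorrect, so a report is made with probability at most $\gamma$. Now apply Theorem \ref{hide} with $q=1$.
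\qed

\begin{thebibliography}{99}
\bibitem{BS} Bai, Z.~D. and Silverstein, J.~W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. {\em Ann. Probab.}, 27, 1536--1555.
\bibitem{BY} Bai, Z.~D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. {\em J. Multivariate Anal.}, 106, 167--177.
\bibitem{BBP} Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\em Ann. Probab.}, 33, 1643--1697.
\bibitem{BM} Banerjee, D. and Ma, Z. (2022). Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. {\em Ann. Statist.}, 50, 1910--1932.
\bibitem{BSS} Batson, J., Spielman, D.~A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\em SIAM J. Comput.}, 41, 1704--1721.
\bibitem{D} Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. {\em Ann. Statist.}, 45, 1810--1833.
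\bibitem{DL} D\"ornemann, N. and Lopes, M.~E. (2025). Tracy--Widom, Gaussian, and bootstrap: approximations for leading eigenvalues in high-dimensional PCA. arXiv:2503.23097.
\bibitem{NP} Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. {\em Ann. Probab.}, 33, 177--193.
\bibitem{OMH} Onatski, A., Moreira, M.~J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\em Ann. Statist.}, 41, 1204--1231.
\bibitem{PT} Peccati, G. and Tudor, C.~A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. {\em S\'eminaire de Probabilit\'es XXXVIII}, 247--262.
\bibitem{ST} Sheena, Y. and Takemura, A. (2007). Inference on eigenvalues of Wishart distribution using asymptotics with respect to the dispersion of population eigenvalues. arXiv preprint, April 2007.
\bibitem{SC} Silverstein, J.~W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\em J. Multivariate Anal.}, 54, 295--309.
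\bibitem{SV} Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. {\em Ann. Probab.}, 41, 3081--3111.
\end{thebibliography}

\end{document}
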